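# Universal Online Learning with Nearest Neighbor: Characterization of the Learnable Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchard and Cosson (2022) proved that the nearest neighbor rule learns finite unions of intervals under every process that admits strong universal online learning. The rule is now known to fail for some measurable targets. We determine which targets it learns whenever learning is possible. On a complete separable metric space, they are exactly the targets with countably many discontinuities. This condition is already necessary for stationary ergodic processes, and voting among $k_t=o(t)$ neighbors does not weaken it. We then consider learnable processes on $\mathbb R^d$ with bounded marginal densities. For these, the learnable targets are characterized by an integral test that lies strictly between almost everywhere continuity and measurability. In particular, all countable unions of intervals with lengths $l_n$ are learned if and only if $\sum_n l_n\log^2(1/l_n)<\infty$. For stationary processes with bounded density, the exact threshold is the Beurling–Carleson condition $\sum_n l_n\log(1/l_n)<\infty$.

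## 1. Introduction

**Problem setup.** A learner receives, one at a time, the points of a stochastic process $\mathbb X=(X_t)_{t\ge1}$ in a complete separable metric space $(\mathcal X,\rho)$. It predicts the label $Y_t=f^*(X_t)$ and then observes it. The target $f^*$ is an unknown measurable map into a separable near-metric space $(\mathcal Y,\ell)$ with bounded loss. A rule is *consistent* for $f^*$ under $\mathbb X$ if its average loss tends to $0$ almost surely. The class SUOL of Hanneke (2021) consists of the processes under which some rule is consistent for every measurable target. We study the nearest neighbor rule NN, which copies the label of the closest past point.

**Prior work and motivations.** Blanchard and Cosson (2022) showed that SUOL does not depend on the value space. They also showed that on $\mathbb R$, NN learns every finite union of intervals under every process in SUOL, and they identified countable unions as the obstacle to going further. Blanchard (2022) proved that the obstacle is real. For $k_t=o(t/\log^{1+\delta}t)$, he constructed a process in SUOL under which the $k_t$-nearest neighbor rule fails on the indicator of the dyadic rationals. He also gave a modified rule that learns all targets under all processes in SUOL.

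The known guarantees for NN itself trade assumptions on the process against assumptions on the target. The i.i.d. case goes back to Cover and Hart (1967). On arbitrary sequences in a totally bounded space, NN learns a classifier exactly when its classes are positively separated (Kulkarni and Posner, 1995; Dasgupta and So, 2024). The closest results to ours are two theorems of Dasgupta and So (2024). The first gives consistency when the class boundary is null for a measure that dominates the long-run frequencies of the process. The second gives consistency for all measurable targets, in upper doubling spaces, when the law of each point *conditionally on the past* is uniformly dominated. Negative results for other estimation problems under ergodic sampling appear in Györfi et al. (1998), Adams and Nobel (1998) and Nobel (1999).

Blanchard and Cosson close by asking what NN learns under a given process. We fix the target instead and let the process vary.

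**Question.** *Which targets does NN learn whenever learning is possible? In particular, which countable unions of intervals does it learn?*

To our knowledge, no necessary condition on the target was known, beyond the failure of specific examples.

**Contributions.** Our first result answers the question for the whole class SUOL. Call a rule *local* if, for some sequence $k_t=o(t)$, it always outputs the label of one of the $k_t$ nearest past points.

**Theorem 1.** *For a measurable $f^*:\mathcal X\to\mathcal Y$, the following are equivalent.*

1. *$f^*$ has at most countably many points of discontinuity.*
2. *NN is consistent for $f^*$ under every process in SUOL.*
3. *Some local rule is consistent for $f^*$ under every stationary ergodic process.*

Thus NN learns a set under all of SUOL exactly when its boundary is countable. In $\mathbb R^d$ with $d\ge2$, the complement of a countable set is connected, so such a set is countable or co-countable. The extension to $\mathbb R^d$ mentioned by Blanchard and Cosson therefore cannot include boxes, balls or half-spaces. The theorem also extends the negative result of Blanchard (2022) to every $k_t=o(t)$ and to stationary ergodic inputs.

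The counterexamples for Theorem 1 may be concentrated on a set of Lebesgue measure zero. To exclude this, say that a process on $\mathbb R^d$ has *bounded densities* if the variables $X_t$ have Lebesgue densities bounded by a common constant. This restricts only the marginals. The answer is then an integral test, reminiscent of Wiener's test in potential theory. Write
$$\Delta_\epsilon(x)=\{z:\ell(f^*(z),f^*(x))>\epsilon\}.$$

**Condition $D_p$** ($p\in\{1,2\}$). *For Lebesgue almost every $x\in\mathbb R^d$ and every $\epsilon>0$,*
$$\int_{z\in\Delta_\epsilon(x),\ \|z-x\|\le1/2}\frac{\log^{p-1}(1/\|z-x\|)}{\|z-x\|^{d}}\,dz<\infty .$$

**Theorem 2.** *Let $\mathcal X=\mathbb R^d$ with the Euclidean metric.*

*(a) NN is consistent for $f^*$ under every process in SUOL with bounded densities if and only if $D_2$ holds. If $D_2$ fails, NN is inconsistent under a process in SUOL whose points are all uniformly distributed on the same unit cube.*

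*(b) If $D_1$ holds, NN is consistent for $f^*$ under every stationary process with bounded density.*

By Markov's inequality and Fubini's theorem, $D_p$ holds if, on every ball, $\int\ell(f^*(x+h),f^*(x))\,dx=O(\log^{-p-\delta}(1/\|h\|))$ for some $\delta>0$. The theorem therefore covers all sets of finite perimeter and all bounded fractional Sobolev functions, even when their discontinuities have positive measure. For countable unions of intervals we obtain two exact thresholds.

**Theorem 3.** *Let $(l_n)$ be positive numbers with $\sum_n l_n<1$. Let $\mathcal U$ be the family of sets $\bigcup_nI_n$, where $I_n\subset\mathbb R$ is an interval of length $l_n$. Then NN is consistent for the indicator of every set in $\mathcal U$*

*(a) under every process in SUOL with bounded densities if and only if $\sum_nl_n\log^2(1/l_n)<\infty$;*

*(b) under every stationary process with bounded density if and only if $\sum_nl_n\log(1/l_n)<\infty$.*

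*When the series in (b) diverges, the counterexample can be taken ergodic.*

The series in (b) is the entropy that defines Beurling–Carleson sets in function theory (Carleson, 1952).

**Outline of the paper.** Section 2 gives the definitions and the tools we borrow, and explains the mechanism common to the three theorems. Sections 3, 4 and 5 prove Theorems 1, 2 and 3. Two auxiliary proofs are in the appendices.

**Notations.** We write $|A|$ for Lebesgue measure and $\mathbb B(x,r)$ for a closed ball. The half-open dyadic cube of side $2^{-j}$ containing $x$ is $Q_j(x)$, and $j$ is its *level*. The average of a function $h$ over $Q_j(x)$ is $P_jh(x)$. For a compact set $F$, let $F^{(j)}=\{z:\operatorname{dist}(z,F)\le2^{-j}\}$. Throughout, $J_k=4^k$.

## 2. Background and Preliminaries

### 2.1 Formal setup

**Value space.** A near-metric is symmetric, vanishes exactly on the diagonal, and satisfies the triangle inequality up to a constant factor. By Macías and Segovia (1979), some positive power of it is within constant factors of a metric. We give $\mathcal Y$ the topology and Borel sets of this metric, and take $\ell$ to be measurable. Since $\ell$ is bounded, replacing it by the metric affects neither consistency nor Condition $D_p$. We therefore assume that $\ell$ is a metric bounded by $1$.

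Fix a dense sequence $(y^i)$ in $\mathcal Y$, and set
$$A_i^\epsilon=\{x:\ell(f^*(x),y^i)<\epsilon\},\qquad B_i^\epsilon=\{z:\ell(f^*(z),y^i)>2\epsilon\}.$$
For each $\epsilon>0$ the sets $A_i^\epsilon$ cover $\mathcal X$, and
$$\Delta_{3\epsilon}(x)\subset B_i^\epsilon\subset\Delta_\epsilon(x)\qquad\text{for all }x\in A_i^\epsilon. \tag{1}$$

**Learning rules.** At time $t\ge2$, NN predicts $Y_{\phi(t)}$, where $\phi(t)$ minimizes $\rho(X_s,X_t)$ over $s<t$. Ties may be broken in any measurable way.

A rule is *local* if there are deterministic positive integers $k_t=o(t)$ with the following property. At each time $t\ge2$ it predicts some $Y_s$, $s<t$, such that fewer than $k_t$ distinct past points are strictly closer to $X_t$ than $X_s$ is. This includes NN, as well as weighted plurality votes among the $k_t$ nearest neighbors, with or without removal of duplicates.

### 2.2 Known facts on learnable processes

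We use two conditions from Hanneke (2021).

**Condition SMV.** *For every sequence of disjoint Borel sets, the number of these sets that meet $\{X_1,\dots,X_T\}$ is $o(T)$ almost surely.*

**Condition CS.** *For every sequence of Borel sets $G_N\downarrow\emptyset$, we have $\mathbb E\big[\limsup_T\frac1T\sum_{t\le T}\mathbf 1_{G_N}(X_t)\big]\to0$.*

Hanneke proved that stationary processes satisfy CS, that processes satisfying CS belong to SUOL, and that processes in SUOL satisfy SMV. The next lemma is essentially due to Blanchard, Hanneke and Jaillet (2023). Appendix A contains a short proof.

**Lemma 4.** *Let $\mathbb X\in\mathrm{SUOL}$. Let $G_1\supset G_2\supset\cdots$ be Borel sets whose intersection is almost surely never visited. Then, almost surely,*
$$\lim_{N\to\infty}\limsup_{T\to\infty}\frac1T\,\#\big(G_N\cap\{X_1,\dots,X_T\}\big)=0 .$$

We also use two standard facts. The first is the conditional Borel–Cantelli lemma: if $Z_k\in[0,1]$ is adapted to a filtration $(\mathcal G_k)$, then almost surely $\sum_kZ_k$ and $\sum_k\mathbb E[Z_k\mid\mathcal G_{k-1}]$ converge or diverge together. The second is Cauchy condensation: for nonincreasing $v_j\ge0$,
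$$\sum_jj^{p-1}v_j<\infty\iff\sum_kJ_k^{\,p}\,v_{J_k}<\infty. \tag{2}$$

### 2.3 Remarks on the question

Our counterexamples all use a configuration from Blanchard (2022), which we call a *star*. One point, the *hub*, is followed by points with another label, the *leaves*, which approach it at geometrically decreasing distances. Each leaf is closer to the hub than to the previous leaves, so NN errs on all of them. The difficulty is to arrange stars around a *given* target while keeping the process learnable and its marginals under control.

The powers of the logarithm have the following informal explanation. A hub at distance $2^{-D}$ from the set that carries the leaves can serve boundedly many leaves per scale, so about $D$ in total. This gives the first logarithm. Without stationarity, the process can also choose at random among about $D$ dyadic time periods in which to play such stars. Each marginal is charged for only one of these periods, whereas almost sure convergence is sensitive to all of them. This gives the second logarithm.

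## 3. Targets learned under every learnable process

**Proof of Theorem 1.** The implication $2\Rightarrow3$ holds because NN is local and stationary processes belong to SUOL.

*Proof of $1\Rightarrow2$.* We adapt the partition argument of Blanchard and Cosson (2022), using balls as in Dasgupta and So (2024). Fix $\epsilon>0$. For each continuity point $x$, choose $r_x>0$ such that $f^*(\mathbb B(x,3r_x))$ has diameter at most $\epsilon$. Countably many of the balls $\mathbb B(x,r_x)$ cover the continuity points. Hence $\mathcal X$ has a countable Borel partition in which each cell is a singleton or lies in one of these balls.

Suppose that $X_t$ falls in a cell visited before. If the cell is a singleton, the loss is $0$. If it lies in $\mathbb B(x,r_x)$, the nearest neighbor is within $2r_x$ of $X_t$, so the loss is at most $\epsilon$. By SMV, the limit superior of the average loss is at most $\epsilon$ almost surely, and $\epsilon$ is arbitrary.

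*Proof of $3\Rightarrow1$.* Suppose that $f^*$ has uncountably many discontinuities, and fix a local rule with sequence $(k_t)$. Each discontinuity $x$ lies in the closure of $\Delta_{3\epsilon}(x)$ for some rational $\epsilon>0$. By (1), there are $A=A_i^\epsilon$ and $B=B_i^\epsilon$ such that the Borel set $A\cap\overline B$ is uncountable. It contains a nonempty compact set $K$ without isolated points. Note that $K\cap B=\emptyset$.

*Digits.* Fix an integer $R\ge2$. A digit of level $j\ge1$ is a pair $(s,i)$ with $0\le s<j$ and $0\le i<2^jRh_j$, where the integer $h_j$ is chosen below. Digits are ordered lexicographically. We call $(s,i)$ a *hub digit* if $i<h_j$, and a *leaf digit* otherwise.

Let $n_j$ be the number of words formed by one digit of each level $1,\dots,j$. Once $h_1,\dots,h_{j-1}$ are fixed, $n_j$ is proportional to $h_j$. Since $k_t=o(t)$, we can choose $h_j$ such that
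$$h_j\ge\max_{t\le n_j}k_t. \tag{3}$$

*Stars.* To each finite word $w$ of leaf digits we attach a closed ball $U_w$ of positive radius, centered in $K$. For the empty word, take any such ball. Suppose that this is done for words of length $j-1$.

For each such $w$ and each $s<j$, choose a point $c_{w,s}\in K$ in the interior of $U_w$, with all these points distinct. Choose $r>0$ so that they are more than $10r$ apart and $\mathbb B(c_{w,s},2r)\subset U_w$. Then do the following for each $(w,s)$.

- For each leaf digit $(s,i)$, choose a point of $K$ at distance $\rho_i\in(0,r)$ from $c_{w,s}$, with $\rho_{i+1}\le\rho_i/10$. Let $U_{w(s,i)}$ be the ball around this point of radius $\min(\rho_i/10,2^{-j})$.
- For the $h_j$ hub digits $(s,i)$, choose distinct points $z_{w(s,i)}\in B$ within distance $\min_{i'}\rho_{i'}/10$ of $c_{w,s}$.

These choices are possible because $K$ has no isolated points and $K\subset\overline B\setminus B$.

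*The process.* Let $a=(a_1,a_2,\dots)$ be an infinite word. If all its digits are leaf digits, let $g(a)\in K$ be the unique point of $\bigcap_jU_{a_1\cdots a_j}$. Otherwise let $g(a)=z_{a_1\cdots a_j}\in B$, where $a_j$ is the first hub digit.

Let $\omega$ have independent uniform digits. Let $S$ be the odometer, which increments the first digit and carries to the following ones. It preserves the law of $\omega$ and is ergodic. Hence $X_t=g(S^t\omega)$ is stationary and ergodic, and
$$\mathbb P(X_t\in K)=\prod_{j\ge1}\Big(1-\frac1{2^jR}\Big)\ge1-\frac1R .$$

*The mistakes.* During the times $1,\dots,n_j$, the prefix of length $j$ of $S^t\omega$ takes each of its values once, in cyclic order. The digit of level $j$ is the most significant one. Group the prefixes by the component $s$ of that digit. This gives $j$ groups of $n_j/j$ consecutive prefixes. Each group is traversed in increasing order, except possibly the one visited at time $1$.

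Take $t\le n_j$ outside that exceptional group, with $X_t\in K$ and prefix $w(s,i)$. The $h_j$ hubs attached to $(w,s)$ have already appeared, and they are within $1.2\rho_i$ of $X_t$. Consider any past point outside $B$. It lies in a ball $U_{w'(s',i')}$ with a different prefix, and there are two cases.

- If $(w',s')=(w,s)$, then $i'<i$. Its distance to $X_t$ is at least $9\rho_i-1.1\rho_i$.
- Otherwise, its distance to $X_t$ is at least $10r-2.2r$.

In both cases, all $h_j$ hubs are strictly closer to $X_t$. By (3), the rule outputs the label of a point of $B$, and by (1) its loss exceeds $\epsilon$. By the ergodic theorem, its average loss at time $n_j$ is almost surely at least $\epsilon(1-1/R-1/j-o(1))$. The rule is therefore inconsistent. ∎

For the $0$–$1$ loss, the same proof gives an upper error rate of at least $1-1/R$, which can be made arbitrarily close to $1$.

## 4. Targets learned under bounded densities

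### 4.1 Thin sets

A Borel set $B\subset\mathbb R^d$ is *$p$-thin at $x$* if the integral in Condition $D_p$ is finite with $B$ in place of $\Delta_\epsilon(x)$. A compact set $F$ is *$p$-remote from $B$* if
$$\sum_{j\ge1}j^{p-1}\,|B\cap F^{(j)}|<\infty .$$
We write $b_j=P_j\mathbf 1_B$. The next lemma turns the pointwise test into the two forms needed for the upper and lower bounds.

**Lemma 5.** *For Borel sets $A,B\subset\mathbb R^d$, the following are equivalent.*

*(i) $B$ is $p$-thin at almost every point of $A$.*

*(ii) Up to a null set, $A$ is a countable union of compact subsets that are $p$-remote from $B$.*

*Both hold if $\sum_kJ_k^{\,p}\,b_{J_k}(x)<\infty$ for almost every $x\in A$.*

**Proof.** Let $a_j(x)=|B\cap\mathbb B(x,2^{-j})|/|\mathbb B(x,2^{-j})|$. For $0<r\le1/2$, the sum of $j^{p-1}2^{jd}$ over the $j\ge1$ with $2^{-j}\ge r$ is within constant factors of $r^{-d}\log^{p-1}(1/r)$. Hence $B$ is $p$-thin at $x$ if and only if $\sum_jj^{p-1}a_j(x)<\infty$. Fubini's theorem gives $\int_Fa_j\le|B\cap F^{(j)}|$, so (ii) implies (i).

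Now suppose that one of the series $\sum_jj^{p-1}a_j$ and $\sum_kJ_k^{\,p}b_{J_k}$ converges almost everywhere on $A$. Up to a null set, $A$ is a countable union of bounded Borel subsets $E$ on which that series is bounded. By the Lebesgue density theorem and Egorov's theorem, each $E$ is, up to a null set, a countable union of compact sets $F\subset E$ such that
$$|E\cap\mathbb B(x,r)|/|\mathbb B(x,r)|\to1\quad\text{as }r\to0,\text{ uniformly in }x\in F .$$

If $z\in F^{(j)}$, both $\mathbb B(z,2^{-j})$ and $Q_j(z)$ lie in $\mathbb B(x,(1+\sqrt d)2^{-j})$ for some $x\in F$. For all large $j$, the set $E$ therefore fills at least half of each of them. By Fubini's theorem,
$$|B\cap F^{(j)}|\le2\min\Big(\int_Ea_j,\ \int_Eb_j\Big).$$
Summing shows that $F$ is $p$-remote from $B$. For the second series, this last step uses (2). ∎

### 4.2 The integral test is sufficient

We first count mistakes on an arbitrary sequence. The packing idea is the one used by Kulkarni and Posner (1995) and by Dasgupta and So (2024).

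**Lemma 6.** *Let $F\subset\mathbb R^d$ be compact and disjoint from $B$, and let $H_J=\sum_{j\ge J}\mathbf 1_{B\cap F^{(j)}}$. There is a constant $\Gamma_F$ such that, for every sequence $(x_t)$ and all $J,T\ge1$,*
$$\mathcal M_T:=\#\{2\le t\le T:x_t\in F,\ x_{\phi(t)}\in B\}\le\Gamma_F2^{dJ}+5^d\sum_{s\le T}H_J(x_s).$$

**Proof.** Let $r_t=\|x_t-x_{\phi(t)}\|$. The points with $r_t>r$ are pairwise more than $r$ apart. Hence at most $\Gamma_F2^{dJ}$ of the counted times have $r_t>2^{-J}$.

Every other counted time has $2^{-j-1}<r_t\le2^{-j}$ for some $j\ge J$, and then $x_{\phi(t)}\in B\cap F^{(j)}$. Fix $j$ and $s=\phi(t)$. The corresponding points $x_t$ lie in $\mathbb B(x_s,2^{-j})$ and are more than $2^{-j-1}$ apart, so there are at most $5^d$ of them. ∎

**Proof of sufficiency in Theorem 2.** Let $\mathbb X\in\mathrm{SUOL}$ have densities bounded by $\kappa$. Assume $D_p$, where either $p=2$, or $p=1$ and $\mathbb X$ is stationary.

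We first show that $\mathcal M_T/T\to0$ almost surely if $F$ is disjoint from $B$ and $p$-remote from it. For $p=2$, apply Lemma 6 with $T=2^n$ and $J=\lceil n/(2d)\rceil$:
$$\mathbb E\big[2^{-n}\mathcal M_{2^n}\big]\le2^d\Gamma_F2^{-n/2}+5^d\kappa\sum_{j\ge n/(2d)}|B\cap F^{(j)}| .$$
Each $j$ occurs for $2dj$ values of $n$, so the right side is summable in $n$. Thus $2^{-n}\mathcal M_{2^n}\to0$ almost surely. This suffices because $\mathcal M_T$ is nondecreasing.

For $p=1$ and stationary $\mathbb X$, Lemma 6 and the ergodic theorem give, for every $J$,
$$\mathbb E\Big[\limsup_T\mathcal M_T/T\Big]\le5^d\kappa\sum_{j\ge J}|B\cap F^{(j)}| .$$
The right side tends to $0$ as $J\to\infty$.

Now fix $\epsilon>0$. By (1), $B_i^\epsilon$ is $p$-thin at almost every point of $A_i^\epsilon$. Lemma 5 gives compact sets $F_n\subset A_{i(n)}^\epsilon$ that cover almost all of $\mathbb R^d$, with $F_n$ being $p$-remote from $B_{i(n)}^\epsilon$. Let $G_N=\mathbb R^d\setminus\bigcup_{n\le N}F_n$. The intersection of these sets is null, so it is almost surely never visited.

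Suppose that the loss at time $t\ge2$ exceeds $3\epsilon$. Then $X_t$ has not appeared before. By (1), either $X_t\in G_N$, or $X_t\in F_n$ and $X_{\phi(t)}\in B_{i(n)}^\epsilon$ for some $n\le N$. Times of the second kind have density zero, as shown above. By Lemma 4, the upper density of times of the first kind tends to $0$ as $N\to\infty$. So the times with loss above $3\epsilon$ have density zero almost surely. Since $\epsilon$ is arbitrary, NN is consistent. ∎

### 4.3 The integral test is necessary

**Proposition 7.** *Let $A\subset[0,1)^d$ and $B\subset\mathbb R^d$ be Borel sets. Suppose that*
$$E=\Big\{x\in A:\sum_kJ_k^2\,b_{J_k}(x)=\infty\Big\}$$
*has positive measure. Then there is a process in SUOL, with every $X_t$ uniform on $[0,1)^d$, for which the set $\{t:X_t\in A,\ X_{\phi(t)}\in B\}$ has upper density at least $3/8$ with positive probability.*

The process is driven by one random point $W$. We draw the leaves from the conditional law of $W$ given an increasing family of $\sigma$-fields. Martingale convergence then makes the process learnable, however irregular $B$ is.

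**Proof.** Fix a power of two $L$ with $2(4\sqrt d)^d2^{-dL}\le1/8$. The construction has stages $k\ge k_0$, where $k_0$ is large. At stage $k$ we write
$$J=J_k,\qquad m=m_k=\frac{J}{2L},\qquad j_i=\frac J2+iL\quad(1\le i\le m). \tag{4}$$
Define two functions from $[0,1)^d$ to $[0,1]$, both constant on cubes of level $J$:
$$c_k=\min(1,J^2b_J),\qquad u_k=\frac1m\sum_{i=1}^mP_{j_i}c_k .$$

Let $W$ be uniform on $[0,1)^d$. Given $W$, let the $\xi_k$ be independent Bernoulli variables with means $u_k(W)$. Stage $k$ is *active* if $\xi_k=1$. Let $V_k=Q_{J/4}(W)$. Let $v_k$ be the average of $c_k$ over $V_k$, which is also the average of $u_k$ over $V_k$.

A *star* of an active stage $k$ is generated as follows. Draw a center $C$ with density $c_k\mathbf 1_{V_k}/(v_k|V_k|)$. Given $C$, draw independently a hub, uniform on $B\cap Q_J(C)$, and $m$ leaves, the $i$-th uniform on $Q_{j_i}(C)$. The star is the hub followed by the leaves in order. The center is not played.

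We call the time interval $[2^n,2^{n+1})$ *epoch $n$*. Independently of everything else, choose for each $k$ a uniform integer $\nu_k\in(J/16,J/8]$ and a uniform offset $O_k\in\{0,\dots,m\}$. We call these variables the *schedule*. Different stages have disjoint ranges for $\nu_k$.

If stage $k$ is active, the process plays $R_k=\lfloor2^{\nu_k}/(m+1)\rfloor-1$ stars in succession, starting at time $2^{\nu_k}+O_k$. They fit in epoch $\nu_k$ and fill all but $2(m+1)$ of its times at most. Given $W$, the $\xi_k$ and the schedule, all stars are independent. At every remaining time, $X_t=W$.

*Step 1: infinitely many stages are active when $W\in E$.* Let $\mathcal G_k=\sigma(V_{k+1},\xi_{k_0},\dots,\xi_k)$. For $l<k$ the function $u_l$ is constant on $V_k$. Hence, given $\mathcal G_{k-1}$, the point $W$ is uniform on $V_k$. The variables $c_k(W)$ and $\xi_k$ are $\mathcal G_k$-measurable, and
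$$\mathbb E[c_k(W)\mid\mathcal G_{k-1}]=\mathbb E[\xi_k\mid\mathcal G_{k-1}]=v_k .$$
On $\{W\in E\}$ we have $\sum_kc_k(W)=\infty$. Two applications of the conditional Borel–Cantelli lemma give $\sum_k\xi_k=\infty$ almost surely on this event. Moreover, $\mathbb P(\xi_k=1,\ v_k<k^{-2})\le k^{-2}$. So almost surely all but finitely many active stages have $v_k\ge k^{-2}$.

*Step 2: the densities are bounded.* For a cube $V$ of level $J/4$, we have $\mathbb P(V_k=V,\ \xi_k=1)=\int_Vc_k$. On the event $\{\xi_k=1\}$, the center of a star therefore has sub-probability density $c_k$. Its $i$-th leaf has sub-probability density $P_{j_i}c_k\le1$. Its hub has sub-probability density $c_k\mathbf 1_B/b_J\le J^2$.

A given time $t$ can be used by at most one stage. The schedule assigns it to a hub with probability at most
$$\frac{16}{J}\cdot\frac1{m+1}\le\frac{32L}{J^2}.$$
Adding the contributions of $W$, of the leaves and of the hubs shows that $X_t$ has a density $g_t\le\kappa:=2+32L$.

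*Step 3: the process satisfies CS.* Let $\pi_k$ be the conditional law of $W$ given $\mathcal F_k=\sigma(V_k,\xi_{k_0},\dots,\xi_k)$. These $\sigma$-fields increase and together determine $W$. For every Borel set $G$, martingale convergence gives $\pi_k(G)\to\mathbf 1_G(W)$ almost surely.

On $\{\xi_k=1\}$, Bayes' formula shows that $\pi_k$ has density $u_k\mathbf 1_{V_k}/(v_k|V_k|)$. This is exactly the average of the laws of the $m$ leaves of a star. The proportion of the leaves of stage $k$ that lie in $G$ is thus a mean of $R_k$ conditionally i.i.d. variables in $[0,1]$, with expectation $\pi_k(G)$.

Since $R_k\ge2^{J/16}/(m+1)-2$, Hoeffding's inequality and the Borel–Cantelli lemma show that this proportion tends to $\mathbf 1_G(W)$ along the active stages. Hubs occupy a vanishing fraction of each epoch, and all other points equal $W$. Therefore
$$\frac1T\sum_{t\le T}\mathbf 1_G(X_t)\to\mathbf 1_G(W)\quad\text{almost surely},$$
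which implies CS.

*Step 4: most leaves have their hub as nearest neighbor.* Let $\delta_i=\sqrt d\,2^{-j_i}$. Call the $i$-th leaf of a star *spoiled* if some earlier point of the process, other than its hub, lies in $\mathbb B(C,2\delta_i)$. The leaf is within $\delta_i$ of both $C$ and the hub. So the hub is the unique nearest neighbor of an unspoiled leaf.

Consider a star of an active stage with $v_k\ge k^{-2}$. Condition on $W$, the $\xi_l$, the schedule and all previous stars. A ball of radius $2\delta_i$ has volume at most $(4\sqrt d)^d2^{-dj_i}$. Hence an earlier leaf of the same star spoils leaf $i$ with probability at most
$$\sum_{i'<i}(4\sqrt d)^d2^{-dL(i-i')}\le\frac18 .$$
At most $2^{J/8+1}$ points precede the star, and $C$ has density at most $k^22^{dJ/4}$. These points spoil leaf $i$ with probability at most
$$2^{J/8+1}\,k^2\,(4\sqrt d)^d\,2^{-dJ/4},$$
which is below $1/8$ for large $k$. By Azuma's inequality and the Borel–Cantelli lemma, the proportion of spoiled leaves along the active stages is almost surely at most $1/4+o(1)$.

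On $\{W\in E\}$ there are infinitely many active stages. By Step 3 with $G=A$, a proportion $1-o(1)$ of their leaves lie in $A$. For such a stage, at least $(3/4-o(1))2^{\nu_k}$ times $t<2^{\nu_k+1}$ satisfy $X_t\in A$ and $X_{\phi(t)}\in B$. This gives upper density at least $3/8$.

*Step 5: uniform marginals.* With probability $1/\kappa$, run the process above. Otherwise, draw independent points with densities $(\kappa-g_t)/(\kappa-1)\le2$ on $[0,1)^d$. Every marginal of this mixture is uniform. By the strong law of large numbers, the second process visits each Borel set $G$ with upper frequency at most $2|G|$. The mixture therefore satisfies CS and belongs to SUOL. ∎

**Proof of necessity in Theorem 2.** Suppose that $D_2$ fails. For some rational $\epsilon>0$, the set of $x$ at which $\Delta_{3\epsilon}(x)$ is not $2$-thin has positive measure. By (1), there are an index $i$ and a dyadic unit cube $Q$ such that $B=B_i^\epsilon$ fails to be $2$-thin on a subset of $A=A_i^\epsilon\cap Q$ of positive measure. After a translation, $Q=[0,1)^d$.

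By the last assertion of Lemma 5, Proposition 7 applies to $A$ and $B$. By (1), the loss exceeds $\epsilon$ whenever $X_t\in A$ and $X_{\phi(t)}\in B$. So NN is inconsistent under the resulting process. ∎

## 5. Countable unions of intervals

To prove Theorem 3 we need a stationary counterpart of Proposition 7. It applies to sets that have some mass in every dyadic interval.

**Proposition 8.** *Let $B\subset\mathbb R$ be a Borel set with $|B\cap[0,1)|<1$, and let $\beta_j=\min_{x\in[0,1)}b_j(x)$. If $\sum_j\beta_j=\infty$, there is a stationary ergodic process with density at most $2$ under which the upper error rate of NN for $\mathbf 1_B$ is almost surely positive.*

**Proof.** Let $\theta=(1-|B\cap[0,1)|)/2$, and fix a power of two $L$ with $14\cdot2^{-L}\le\theta/8$. We use the notation (4) for $k\ge k_0$, with $k_0$ large.

*Step 1: dividing $B$ among the stages.* The sequence $\beta_j$ is nonincreasing, and it tends to $0$ by the density theorem. Let $\gamma_k=\beta_{J_k}-\beta_{J_{k+1}}$. Then $\sum_{l\ge k}\gamma_l=\beta_{J_k}\le1$, and so $\sum_kJ_k\beta_{J_k}\le2\sum_kJ_k\gamma_k$. By (2), both series diverge. Consequently, the numbers
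$$\lambda_k=\min\big(1/2,\ \theta(m_k+1)\gamma_k\big)$$
satisfy $\sum_k\lambda_k=\infty$.

There are functions $h_k\ge0$ on $[0,1)$ such that
$$P_{J_k}h_k=\gamma_k\quad\text{for all }k,\qquad\sum_kh_k\le\mathbf 1_B. \tag{5}$$
To see this, first treat the indices $k\le N$, in decreasing order. The remainder $r=\mathbf 1_B-\sum_{k<l\le N}h_l$ is nonnegative and satisfies $P_{J_k}r\ge\beta_{J_k}-\sum_{l>k}\gamma_l=\gamma_k$. We may thus take $h_k=\gamma_kr/P_{J_k}r\le r$, with $0/0=0$. A weak-$*$ limit along a diagonal subsequence, as $N\to\infty$, gives (5).

*Step 2: arrays.* A *$k$-array* is a random list of $n_k$ entries. Each entry consists of a dyadic subinterval of $[0,1)$ of level $J_k$ and a set of integer flags. A $(k_0-1)$-array has one entry, with a uniformly random interval and no flags.

For $k\ge k_0$, let $n_k=(m+1)n_{k-1}$. A $k$-array consists of $m+1$ consecutive blocks, numbered $0,\dots,m$, and has one of two types.

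- With probability $1-\lambda_k$ it is *idle*. Its blocks are independent $(k-1)$-arrays. Each interval is then replaced, independently, by a uniform subinterval of level $J$.
- With probability $\lambda_k$ it is *active*. Its blocks are copies of a single $(k-1)$-array. Independently for each position $a$ of that array, draw a uniform subinterval $C_a$ of level $J$ of the interval at $a$. In block $0$, entry $a$ receives the interval $C_a$ and the additional flag $k$. In block $i\ge1$, entry $a$ receives an independent uniform subinterval of level $J$ of the level-$j_i$ interval containing $C_a$.

In an active array, the $m+1$ copies of position $a$ form a star, whose hub is in block $0$.

Two properties follow by induction, conditionally on either type. First, the interval at each position is uniform. Second, each block becomes a $(k-1)$-array once the flag $k$ is erased and its intervals are enlarged to level $J_{k-1}$. We call the result the *reduced* block.

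*Step 3: the process.* Let $\mathcal A_k$ be a $k$-array with an independent uniform position, called the origin. By the second property, we can couple these arrays so that $\mathcal A_{k-1}$ is the reduced block of $\mathcal A_k$ containing the origin. The type of $\mathcal A_k$, the index of that block, and $\mathcal A_{k-1}$ are then independent.

Index the entries by consecutive integers, with the origin at $0$. The index sets increase to $\mathbb Z$ almost surely. Each $t\in\mathbb Z$ thus receives a set of flags and a nested sequence of dyadic intervals, which define a point $\tilde X_t$. Let $\Xi_t$ denote the flags and the point together.

The process $(\Xi_t)$ is stationary. Indeed, a cyclic shift of the origin preserves the law of $\mathcal A_k$, and on any fixed window it agrees with the time shift with probability tending to $1$. The process is also ergodic, as shown in Appendix B. The point $\tilde X_0$ is uniform on $[0,1)$.

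If $t$ has no flag, let $X_t=\tilde X_t$. Otherwise, let $k$ be its least flag, and draw $X_t$ from the density proportional to $h_k$ on $Q_{J_k}(\tilde X_t)$. In this case $X_t\in B$ almost surely. The draws use an independent i.i.d. sequence, so $\mathbb X=(X_t)_{t\ge1}$ is stationary and ergodic.

Time $0$ has the flag $k$ with probability $\lambda_k/(m_k+1)\le\theta\gamma_k$. Given this event, $Q_{J_k}(\tilde X_0)$ is uniform. By (5), the density of $X_0$ is at most $1+\theta\sum_kh_k\le2$. Also,
$$\mathbb P(X_0\notin B)\ge2\theta-\theta\sum_k\gamma_k\ge\theta. \tag{6}$$

*Step 4: infinitely many good active arrays.* Let $G_k$ be the event that $\mathcal A_{k+1}$ is idle, its origin is not in its last block, and the reduced block following the origin's block is active. Then $\mathbb P(G_k\mid\mathcal A_k)\ge\lambda_k/4$. Given $\mathcal A_k$ and $G_k$, that following block $\mathcal A_k'$ is an independent active $k$-array.

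Call leaf $i$ of star $a$ in $\mathcal A_k'$ *spoiled* if an earlier entry of $\mathcal A_k$ or $\mathcal A_k'$, other than its hub, has its interval within distance $2\cdot2^{-j_i}$ of $C_a$. The intervals of level $J$ within this distance of a given one have total length at most $7\cdot2^{-j_i}$. So the earlier leaves of the same star spoil leaf $i$ with probability at most $14\cdot2^{-L}\le\theta/8$.

Given $\mathcal A_k$, the copied array and the other stars, $C_a$ is uniform within an interval of length $2^{-J/4}$. The remaining entries therefore spoil the leaf with probability at most $14n_k2^{-J/4}$. This tends to $0$ because $n_k\le2^{k(k+1)}$.

Let $G_k'\subset G_k$ be the event that, in addition, at most a proportion $\theta/2$ of the leaves of $\mathcal A_k'$ are spoiled. It is determined by $\mathcal A_{k+1}$. By Markov's inequality, $\mathbb P(G_k'\mid\mathcal A_k)\ge\lambda_k/8$ for large $k$. By the conditional Borel–Cantelli lemma, infinitely many $G_k'$ occur almost surely.

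*Step 5: the mistakes.* On $G_k'$, the array $\mathcal A_k'$ occupies the times $(T-n_k,T]$ for some $n_k\le T<2n_k$. All earlier positive times belong to $\mathcal A_k$. By (6) and the ergodic theorem, at least $(\theta-o(1))n_k$ times $t$ of $\mathcal A_k'$ have $X_t\notin B$.

Such a time has no flag. So it is a leaf, say leaf $i$ of star $a$, and $X_t=\tilde X_t$. Its hub has the same flags below $k$, so the least flag of the hub is $k$. The hub's point therefore lies in $B\cap C_a$, within $2^{-j_i}$ of $X_t$.

Every past point $X_s\notin B$ equals $\tilde X_s$. If the leaf is unspoiled, all such points are more than $2^{-j_i}$ away from $X_t$. The nearest neighbor of $X_t$ is then in $B$, and NN errs. This gives at least $(\theta/2-o(1))n_k$ mistakes by time $T<2n_k$. The upper error rate is thus at least $\theta/4$. ∎

**Proof of Theorem 3.** Take $p=2$ for (a) and $p=1$ for (b).

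*Convergent series.* Suppose that $\sum_nl_n\log^p(1/l_n)<\infty$, and let $U=\bigcup_nI_n$. By Theorem 2, it suffices to check $D_p$ for $\mathbf 1_U$. Almost every point of $U$ is interior to $U$, and the condition is trivial at such points.

Let $I_n^*$ be the interval with the same center as $I_n$ and three times its length. Then
$$\int_{x\notin I_n^*}\int_{z\in I_n,\ |z-x|\le1/2}\frac{\log^{p-1}(1/|z-x|)}{|z-x|}\,dz\,dx\le2l_n\int_{l_n}^1\frac{\log^{p-1}(1/r)}{r}\,dr\le2l_n\log^p(1/l_n).$$
For almost every $x$, the intervals with $x\notin I_n^*$ thus make a finite total contribution to the test. Almost every $x\notin U$ lies in only finitely many $I_n^*$, and is at positive distance from each $I_n$. Hence $U$ is $p$-thin at almost every $x\notin U$, and $D_p$ holds.

*Divergent series.* Suppose that $\sum_nl_n\log^p(1/l_n)=\infty$. Let $N_j$ be the number of $n$ with $2^{-j}\le l_n<2^{1-j}$. Set
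$$j'=\lfloor j/2\rfloor,\qquad e_j=\lfloor N_j2^{-j'}\rfloor,\qquad\alpha_j=e_j2^{j'-j}.$$
Then $N_j2^{-j}-2^{-j/2}\le\alpha_j\le N_j2^{-j}$. Hence $\sum_j\alpha_j<1$ and $\sum_jj^p\alpha_j=\infty$.

For $j=1,2,\dots$, in each dyadic subinterval of $[0,1)$ of level $j'$, select $e_j$ intervals of level $j$ that are not covered by earlier selections. If fewer remain, select all of them. Step $j$ selects at most $N_j$ intervals. Each can therefore be covered, up to its endpoints, by its own interval $I_n$ with $2^{-j}\le l_n<2^{1-j}$. Place the unused intervals anywhere, and let $B=\bigcup_nI_n\in\mathcal U$. Then $|B|<1$.

In each interval of level $j'$, step $j$ changes the unselected proportion from $v$ to $(v-\alpha_j)_+\le v(1-\alpha_j)$. It follows that
$$\beta_J\ge1-\exp\Big(-\sum_{j\ge2J}\alpha_j\Big)\ge\frac12\sum_{j\ge2J}\alpha_j ,$$
and therefore $\sum_JJ^{p-1}\beta_J=\infty$.

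For $p=1$, Proposition 8 gives the counterexample. For $p=2$, (2) shows that $\sum_kJ_k^2b_{J_k}$ diverges everywhere on $[0,1)$. Proposition 7 with $A=[0,1)\setminus B$ then gives the counterexample. ∎

## 6. Conclusion

The theorem of Blanchard and Cosson on finite unions of intervals extends to all targets with countably many discontinuities. No local rule extends it further, even for ergodic inputs. For processes with bounded marginal densities, the exact condition on the target is the integral test $D_2$. For unions of intervals, stationarity lowers the threshold by exactly one logarithm.

One case is not fully characterized. For stationary processes with bounded density, $D_1$ is sufficient, and it gives the exact threshold in terms of interval lengths. We do not claim that it is necessary for each individual target, because Proposition 8 uses mass in every dyadic interval. It would also be interesting to find the analogue of $D_2$ for an arbitrary reference measure.

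## Appendix A. Proof of Lemma 4

Suppose that the limit exceeds $\epsilon$ with probability greater than $\epsilon$, for some $\epsilon>0$. Fix $N$ and $T_0$. On that event, there is a $T\ge T_0$ such that $X_1,\dots,X_T$ include more than $\epsilon T$ distinct points of $G_N$. These points are finitely many, and almost surely none of them lies in every $G_{N'}$.

By continuity of probability, there are deterministic $T_1$, $N'>N$ and $\delta>0$ such that the following event has probability greater than $\epsilon$: for some $T\in[T_0,T_1]$, the points $X_1,\dots,X_T$ include more than $\epsilon T$ points of $G_N\setminus G_{N'}$ at mutual distances greater than $\delta$.

Partition $G_N\setminus G_{N'}$ into countably many Borel sets of diameter at most $\delta$. Repeat the construction with $(N',T_1+1)$ in place of $(N,T_0)$, and continue indefinitely. All the resulting cells are disjoint. With probability at least $\epsilon$, infinitely many of the above events occur. More than $\epsilon T$ cells are then visited by time $T$ for infinitely many $T$, which contradicts SMV. ∎

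## Appendix B. Ergodicity of the process in Proposition 8

Let $\psi\in[0,1]$ be a function of $\Xi_0,\dots,\Xi_w$ that depends only on their intervals of level $J_l$ and their flags up to $l$. Such functions and their shifts span a dense subspace of $L^1$. It therefore suffices to show that $\mathbb E[\psi\mid\mathcal I]=\mathbb E\psi$, where $\mathcal I$ is the invariant $\sigma$-field.

Let $\bar\psi_k$ be the average of the shifts of $\psi$ over the index set of $\mathcal A_k$. These index sets are intervals that contain $0$ and increase to $\mathbb Z$. The ergodic theorem, applied in both time directions, gives $\bar\psi_k\to\mathbb E[\psi\mid\mathcal I]$ almost surely.

Let $k>l$, and condition on $\mathcal A_k$ being idle. Discarding the windows that leave a block changes $\bar\psi_k$ by at most $w/n_{k-1}$. What remains is a mean of $m_k+1$ i.i.d. variables in $[0,1]$, one for each block. Their expectation is within $w/n_{k-1}$ of $\mathbb E\psi$, because the origin of $\mathcal A_{k-1}$ is uniform.

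Since $\sum_k1/m_k<\infty$, Chebyshev's inequality and the Borel–Cantelli lemma show that $\bar\psi_k\to\mathbb E\psi$ almost surely along the indices $k$ at which $\mathcal A_k$ is idle. The types are independent, and each is idle with probability at least $1/2$. There are thus infinitely many such indices, and $\mathbb E[\psi\mid\mathcal I]=\mathbb E\psi$. ∎
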